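# When Is Joint Existence Evaluation Tractable? Sharp Thresholds for Poisson Multi-object Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PiVoT tracker evaluates the existence of each object after replacing all competing objects by Poisson processes. It does so because joint evaluation appears to require a sum over $2^K$ configurations of $K$ objects. We ask when this cost is unavoidable. The answer depends on one number per object, $\lambda=e^{\Lambda}(1-r)/r$, where $\Lambda$ is the measurement rate and $r$ is the prior probability of being detectable. If these numbers stay below $e^2$ by a fixed margin, a Gibbs sampler evaluates the joint law within logarithmic factors of PiVoT's cost, for any geometry, clutter level and data. Above $27$, it is NP-hard to distinguish an existence probability below $0.3$ from one above $0.8$, even for known Gaussian objects in the plane. For scenes of overlap order $m$, we show that locality of the posterior and convergence of belief propagation have the same exact threshold, $\big(\frac{m+1}{m-1}\big)^{m+1}$, which decreases from $27$ to $e^2$. For order two, $27$ is also the exact computational threshold.

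## I. Introduction

Deciding which candidate objects exist is a central step in tracking from radar point clouds. Under the non-homogeneous Poisson process (NHPP) measurement model [2], associations are independent once the objects and their states are known. Uncertain existence removes this independence, since an object that disappears leaves its measurements to be explained by its neighbours.

The PiVoT tracker of Gan, Li, Godsill, Davies and Hopgood [1] isolates this difficulty. Its Stage 1 estimates states, rates and shapes. Its Stage 2 holds these estimates fixed and evaluates existence alone. Joint treatment of the indicators, as in [3], is set aside in [1, Sec. III-A] because of its exponential cost. Each object is instead evaluated against a Poisson approximation of the others, at total cost $O(KM)$ for $K$ objects and $M$ measurements.

This separation raises a natural question. *Once states, rates and shapes are fixed, is joint existence evaluation actually hard?* We show that it undergoes a phase transition as the measurement rate grows.

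### A. Related work

For point objects, single-scan association admits a polynomial-time randomised approximation [4], and belief propagation (BP) always converges [5]. The convergence proof was extended to multipath association in [6], which also explains why the argument does not transfer to extended objects. Under the NHPP model, BP [7], [8] and Gibbs samplers [9], [10] perform well empirically. To our knowledge, neither a mixing-time bound nor a sharp convergence condition is available for many NHPP objects of uncertain existence.

Our tools come from spin systems. We use Weitz's recursion [11], a rescaling of the potential of Li, Lu and Yin [12], and the passage from contraction to covariance bounds in [13], [14]. The entropy argument follows Chen, Feng, Yin and Zhang [15] and Chen and Eldan [16]. Hardness rests on the hard-core theorem of [17], [18]. The degree-dependent weights in our reduction also occur, with negative sign, in counting sink-free orientations [19].

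One special case is covered by that literature. If every measurement is shared equally by two objects and all parameters are identical, the posterior is an antiferromagnetic two-spin system, and [12] gives a polynomial-time algorithm in its uniqueness regime. Even then, the optimal mixing theorem of [15] requires a regular graph, and its marginal stability hypothesis fails in general [15, Sec. 2.4]. Results for log-concave Holant measures [20] do not apply either, since the weight of an object's measurement count is not log-concave.

### B. Contributions

We establish:

1. near-linear-time joint evaluation, with arbitrary likelihood values and no bound on how many measurements or objects interact (Theorem 1);
2. the exact threshold for locality and BP convergence at every overlap order (Theorem 2);
3. hardness above $27$, which matches Theorem 1 at order two and applies to the decision whether to report a track (Theorem 3).

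Two technical steps are new. Lemma 2 is a sharp inequality covering all likelihood values and clutter levels. Lemma 4 replaces marginal stability by allowing larger perturbations for objects supported by more measurements.

### C. Paper layout

Section II formulates the problem, Section III explains the difficulty and the main conclusion, and Section IV gives the algorithms. Section V states the theorems and Section VI concludes. All proofs are in the appendices.

## II. Problem formulation

### A. Model for measurements and existence

We use the single-scan model of [1]. Object $k$ has state $X_k$, rate $\Lambda_k$, shape $P_k$, existence indicator $E_k$ and detectability indicator $D_k$. It exists with prior probability $p_k^{e\prime}$ and is then detectable with probability $p_k^d$. Write $r_k=p_k^{e\prime}p_k^d\in(0,1)$.

A detectable object generates an NHPP of intensity $\Lambda_k\ell(\cdot|X_k,P_k)$. The clutter intensity at measurement $Y_j$ is $c_j>0$, and $\theta_j$ denotes the origin of $Y_j$. The likelihood $\ell$ is arbitrary and may include Doppler information.

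### B. Inference goal: the joint existence law

Given the Stage 1 law $q_1(X,\Lambda,P)$, set

$$
\bar\Lambda_k=\mathrm E_{q_1}\Lambda_k,\qquad S_j^k=\exp \mathrm E_{q_1}\log\big(\Lambda_k\ell(Y_j|X_k,P_k)\big).
$$

With $q_1$ fixed, the optimal unrestricted variational law of $(\theta,E,D)$ is proportional to the exponential of the expected log joint density. Summing over $\theta$ and $E$ gives

$$
\mu(D)\propto\prod_{k=1}^K\lambda_k^{1-D_k}\prod_{j=1}^M\Big(c_j+\sum_{k}S_j^kD_k\Big),\qquad \lambda_k=\frac{1-r_k}{r_k}e^{\bar\Lambda_k}. \tag{1}
$$

When states, rates and shapes are known, (1) is the exact Bayesian posterior. We call $\lambda_k$ the *silence odds*: these are the odds of $D_k=0$ given that no measurement is associated with $k$.

A *scene* is any collection of numbers $\lambda_k>0$, $c_j>0$ and $S_j^k\ge0$. The goal is to sample $\mu$ and to evaluate $\pi_k=\mu(D_k=1)$. The existence probability is then

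$$
\pi_k+(1-\pi_k)\frac{p_k^{e\prime}(1-p_k^d)}{1-r_k},
$$

which equals $\pi_k$ when $p_k^d=1$.

## III. Inference challenges and solution

### A. Inference challenges

Stage 2 of [1] approximates the odds $R_k=(1-\pi_k)/\pi_k$ by

$$
\lambda_k\prod_j\frac{c_j+\sum_{l\ne k}r_lS_j^l}{c_j+S_j^k+\sum_{l\ne k}r_lS_j^l}. \tag{2}
$$

This is exact for isolated objects, but can be inaccurate under competition. Take two identical candidates with $r_k=0.95$ and $\lambda_k=7$, one measurement, and negligible clutter. At least one candidate must be detectable, and (1) gives $\pi_k=9/16$. Formula (2) gives each candidate probability $39/172<0.23$.

### B. A phase transition in the measurement rate

**Theorems 1–3 (informal).** *Joint evaluation is local and takes near-linear time whenever, with a fixed margin,*

$$
\bar\Lambda_k<\log\frac{r_k}{1-r_k}+2\quad\text{for every }k.
$$

*For locality, the constant $2$ is optimal. If it is replaced by any number greater than $\log27\approx3.30$, evaluation becomes NP-hard.*

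For tracks with $r_k=0.99$, rates up to $6.5$ are therefore always tractable, whereas rate $8$ admits hard scenes.

## IV. Algorithmic realisation

### A. Gibbs sampling

**Algorithm 1** (input: a scene and a duration $t$). Set $D_k=1$ for all $k$ and $I_j=c_j+\sum_kS_j^k$. Repeat the following a Poisson number of times, with mean $Kt$.

1. Choose $k$ uniformly and compute $I_j^-=I_j-D_kS_j^k$ for all $j$.
2. Compute $R=\lambda_k\prod_j I_j^-/(I_j^-+S_j^k)$.
3. Set $D_k=0$ with probability $R/(1+R)$, and $D_k=1$ otherwise. Update $I_j=I_j^-+D_kS_j^k$.

The expected cost is $O(KM(1+t))$ arithmetic operations.

### B. Belief propagation

Parallel, undamped BP for (1) maintains a message $\pi_{k\to j}\in[0,1]$ whenever $S_j^k>0$. Its update is

$$
\frac{1-\pi^{\rm new}_{k\to j}}{\pi^{\rm new}_{k\to j}}=\lambda_k\prod_{i\ne j}\frac{c_i+\sum_{l\ne k}S_i^l\pi_{l\to i}}{c_i+S_i^k+\sum_{l\ne k}S_i^l\pi_{l\to i}}. \tag{3}
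$$

Beliefs use the product over all $i$. Thus (2) is the BP belief obtained from the initial messages $\pi_{l\to i}=r_l$.

## V. Theoretical analysis

**Definition 1 (Overlap order).** A scene has order $m$, for an integer $m\ge2$, if $\sum_lS_j^l\le mS_j^k$ whenever $S_j^k>0$. Define

$$
\lambda_m^\star=\Big(\frac{m+1}{m-1}\Big)^{m+1}.
$$

For example, objects of equal, uniform intensity on their extents form a scene of order $m$ if at most $m$ extents cover each measurement. The thresholds $27,\,16,\,12.86,\ldots$ decrease to $e^2$.

**Assumption 1.** For some $m\ge 2$ and $\delta\in(0,1]$, the scene has order $m$ and $\max_k\lambda_k\le e^{-\delta}\lambda_m^\star$.

*Remark 1.* Every scene has some finite order, and none of our bounds depends on $m$. The condition $\max_k\lambda_k\le e^{2-\delta}$ therefore suffices for all scenes, including Gaussian scenes without gating.

**Theorem 1 (Near-linear evaluation).** *Under Assumption 1, the output law $\nu_t$ of Algorithm 1 satisfies*

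$$
\mathrm{KL}(\nu_t\|\mu)\le e^{-t/C_\delta}K\log28,
$$

*where $C_\delta$ depends only on $\delta$. For $0<\varepsilon\le1/2$, a sample within total variation $\varepsilon$ of $\mu$ therefore has expected cost $O_\delta(KM\log(K/\varepsilon))$. With probability at least $1-\varepsilon$, all existence probabilities can be estimated to within $\varepsilon$ at expected cost $O_\delta(KM\varepsilon^{-2}\log^2(K/\varepsilon))$.*

Call two objects neighbours if both have positive weight on some measurement. Two scenes *agree to depth $t$ around $k$* if every object at graph distance less than $t$ from $k$ has the same silence odds and the same incident measurements in both. Here a measurement includes its clutter value and all its weights.

**Theorem 2 (Exact threshold for locality and BP).** *Let $\kappa=e^{-\delta/60}$.*

*(a) If two scenes satisfy Assumption 1 with the same $m,\delta$ and agree to depth $t$ around $k$, their values of $\pi_k$ differ by at most $4\kappa^t$.*

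*(b) Under Assumption 1, BP has a unique fixed point. From any initialisation, every message is within $4\kappa^t$ of its limit after $t+1$ rounds.*

*(c) Let $m\ge 2$ and $\lambda>\lambda_m^\star$. Among scenes of order $m$ with silence odds at most $\lambda$, no bound tending to zero can hold in (a), and there is a scene on which BP fails to converge.*

**Theorem 3 (Hardness).** *Fix rational $r\in(0,1)$ and $\Lambda>0$ with $\lambda=e^\Lambda(1-r)/r>27$. Unless $\mathrm{NP}=\mathrm{RP}$, the following hold.*

*(a) No randomised algorithm estimates $\pi_k$ to within $\varepsilon$, in time polynomial in the input length and $1/\varepsilon$, on scenes of order two with all silence odds equal to $\lambda$.*

*(b) No randomised polynomial-time algorithm distinguishes $\pi_k<0.3$ from $\pi_k>0.8$ on general scenes. This remains true for planar Gaussian objects with known means and covariances, common prior $r$ and rate $\Lambda$, $p_k^d=1$, and uniform clutter.*

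*Remark 2.* The values $0.8$ and $0.3$ are the thresholds for starting and stopping the reporting of a track in the simulations of [1]. The hard scenes are adversarial and use very elongated ellipses. Theorem 3 makes no claim about typical data.

*Remark 3.* Births and high-rate objects often violate Assumption 1. However, a measurement with positive weight on object $k$ alone can be deleted after multiplying $\lambda_k$ by $c_j/(c_j+S_j^k)$. This leaves $\mu$ unchanged. For a gated model, the assumption need only hold after this reduction.

## VI. Conclusion

The exponential sum avoided by PiVoT can be approximated to any fixed accuracy in near-linear time when the silence odds stay below $e^2$. Above $27$, even the reporting decision is hard in the worst case. The locality and BP thresholds are exact at every overlap order, and the computational threshold is exact at order two.

For unrestricted scenes, we have not determined the complexity between $e^2$ and $27$, a window of about $1.3$ expected measurements per object. Our constant $C_\delta=\exp O(\delta^{-2})$ is too large to prescribe practical run lengths. The results also do not address errors in the Stage 1 law.

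## References

[1] R. Gan, Q. Li, S. J. Godsill, M. E. Davies and J. R. Hopgood, "PiVoT: A variational solution for real-time large-scale multi-object detection and tracking under heavy clutter," arXiv:2607.13891, 2026.

[2] K. Gilholm, S. Godsill, S. Maskell and D. Salmond, "Poisson models for extended target and group tracking," *Proc. SPIE* 5913, 2005.

[3] S. J. Davey and D. A. Gray, "Integrated track maintenance for the PMHT via the hysteresis model," *IEEE Trans. Aerosp. Electron. Syst.*, 2007.

[4] S. Oh, S. Russell and S. Sastry, "Markov chain Monte Carlo data association for multi-target tracking," *IEEE Trans. Autom. Control*, 2009.

[5] J. L. Williams and R. A. Lau, "Approximate evaluation of marginal association probabilities with belief propagation," *IEEE Trans. Aerosp. Electron. Syst.*, 2014.

[6] K. Yang, Z. Wang and H. Lan, "On the convergence of belief propagation for multipath data association in target tracking," arXiv:2607.08521, 2026.

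[7] F. Meyer and J. L. Williams, "Scalable detection and tracking of geometric extended objects," *IEEE Trans. Signal Process.*, 2021.

[8] X. Qiu, Y. Xia, H. Kim and C. Yang, "An extended object Poisson multi-Bernoulli filter with zero-inflated Poisson measurement model using belief propagation," arXiv:2605.25316, 2026.

[9] Y. Xia, Á. F. García-Fernández and L. Svensson, "Efficient implementations of extended object PMBM filters with blocked Gibbs sampling," arXiv:2604.24010, 2026.

[10] Q. Li, R. Gan, S. Wade, V. Elvira and S. J. Godsill, "Scalable multi-object tracking with STARS: A structured trans-dimensional Rao-Blackwellised Gibbs sampler," arXiv:2612.36289, 2026.

[11] D. Weitz, "Counting independent sets up to the tree threshold," *STOC*, 2006.

[12] L. Li, P. Lu and Y. Yin, "Correlation decay up to uniqueness in spin systems," *SODA*, 2013.

[13] N. Anari, K. Liu and S. Oveis Gharan, "Spectral independence in high-dimensional expanders and applications to the hardcore model," *FOCS*, 2020.

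[14] Z. Chen, K. Liu and E. Vigoda, "Rapid mixing of Glauber dynamics up to uniqueness via contraction," *FOCS*, 2020.

[15] X. Chen, W. Feng, Y. Yin and X. Zhang, "Optimal mixing for two-state anti-ferromagnetic spin systems," *FOCS*, 2022; arXiv:2203.07771.

[16] Y. Chen and R. Eldan, "Localization schemes: A framework for proving mixing bounds for Markov chains," *FOCS*, 2022.

[17] A. Sly and N. Sun, "Counting in two-spin models on $d$-regular graphs," *Ann. Probab.*, 2014.

[18] A. Galanis, D. Štefankovič and E. Vigoda, "Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models," *Combin. Probab. Comput.*, 2016.

[19] F. Bencs and G. Regts, "Barvinok's interpolation method meets Weitz's correlation decay approach," arXiv:2507.03135, 2025.

[20] X. Chen, Z. Chen and X. Zhang, "Degree-free spectral independence for log-concave Holant measures," arXiv:2609.18835, 2026.

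## Appendix A. Preliminary lemmas

Put $\gamma=\delta/240$, so that $\kappa=e^{-4\gamma}$. Define

$$
F(\pi)=\sqrt{\frac1m+\frac{\pi}{1-\pi}},\qquad \phi(\pi)=(1-\pi)F(\pi)=\sqrt{\frac{(1-\pi)(1+(m-1)\pi)}{m}}.
$$

Then $\sqrt{\pi(1-\pi)}\le\phi(\pi)\le\sqrt{1-\pi}$.

### 1) An exact recursion

Fix an object $k$ in a scene $\mathcal S$ of order $m$. For each $j$ with $S_j^k>0$, form $\mathcal S^{(j)}$ by deleting object $k$ and measurement $j$, and replacing $c_i$ by $c_i+S_i^k$ for $i<j$. This scene still has order $m$.

Let $\pi_{jl}$ be the marginal of object $l$ in $\mathcal S^{(j)}$, and set $a_{jl}=S_j^l/S_j^k$. Thus $\sum_{l\ne k}a_{jl}\le m-1$.

**Lemma 1.** *With $j$ ranging over these measurements,*

$$
R_k=\lambda_ke^{-T},\qquad T=\sum_j\log(1+1/b_j),\qquad b_j=\frac{c_j}{S_j^k}+\sum_{l\ne k}a_{jl}\pi_{jl}. \tag{4}
$$

*Proof.* Let $Z_j$ be the total weight in (1) after deleting $k$ and replacing $c_i$ by $c_i+S_i^k$ for $i\le j$. Then $R_k=\lambda_kZ_0/Z_M$. Only the linear factor of measurement $j$ differs between $Z_j$ and $Z_{j-1}$. Averaging it under $\mathcal S^{(j)}$ gives $Z_j/Z_{j-1}=1+1/b_j$ when $S_j^k>0$. Otherwise the ratio is one. ∎

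Define the shares and the load of object $k$ by

$$
s_j^k=\frac{S_j^k}{c_j+\sum_lS_j^l},\qquad U_k=1+\sum_js_j^k.
$$

Since $s_j^k\le1/(1+b_j)\le\log(1+1/b_j)$, we have $U_k\le1+T$. If all $\pi_{jl}\ge1/(1+L)$, then $b_j\ge(1-s_j^k)/((1+L)s_j^k)$, and hence

$$
\frac1{1+b_j}\le(1+L)s_j^k,\qquad 1+\frac1{b_j}\le\frac{1+Ls_j^k}{1-s_j^k}. \tag{5}
$$

### 2) The sharp contraction inequality

**Lemma 2.** *Let $a_{jl}\ge0$, $\sum_la_{jl}\le m-1$, $\pi_{jl}\in[0,1]$, $b_j>0$ and $b_j\ge\sum_la_{jl}\pi_{jl}$. Define $T=\sum_j\log(1+1/b_j)$ and*

$$
G=\sum_jg_j,\qquad g_j=\frac{\sum_la_{jl}\pi_{jl}\phi(\pi_{jl})}{b_j(1+b_j)}.
$$

*Then $G\le\sum_j1/(1+b_j)\le T$, and $G^2\le1/m+e^T/\lambda_m^\star$.*

*Proof.* The first claim follows from $\phi\le1$. For the second, let $w=m-1$ and $d\in\{m,m+1\}$, and put

$$
t_d=\log\frac{md}{w(d-1)},\qquad\beta_d=2-(d-1)t_d.
$$

Consider one measurement, omit its index, and write $t=\log(1+1/b)$. The arithmetic–geometric mean inequality gives $2\sqrt{dm}\,\phi(\pi)\le d+1-(d-w)\pi$. Let $z=\sum_la_l\pi_l\le\min(b,w)$. By Cauchy–Schwarz, $\sum_la_l\pi_l^2\ge z^2/w$, so

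$$
2\sqrt{dm}\,g\le\frac{Q(z)}{b(1+b)},\qquad Q(z)=(d+1)z-\frac{d-w}{w}z^2.
$$

The function $Q$ increases on $[0,w]$, because $Q'(w)=2m-1-d\ge0$. Also $Q(w)=wm$.

Call the measurement *strong* if $b(1+b)\le w(2b+1)$. The strong values of $b$ form an interval containing $(0,w]$. We claim that

$$
2\sqrt{dm}\,g\le(d-1)t+\beta_d\,\mathbf 1[\text{strong}]. \tag{6}
$$

If $b\le w$, then

$$
\frac{Q(b)}{b(1+b)}=d+1-(d-1)e^{t_d-t}\le(d-1)t+\beta_d.
$$

If $b\ge w$, consider $(d-1)t-wm/(b(1+b))$ as a function of $b$. Its derivative is

$$
\frac{wm(2b+1)-(d-1)b(1+b)}{b^2(1+b)^2},
$$

which is nonnegative at strong values since $d-1\le m$. The bound at $b=w$ therefore extends to all strong values.

If the measurement is not strong, then $t\ge2/(2b+1)$ gives

$$
\frac{wm}{b(1+b)}<\frac m{2b+1}\le\frac{mt}2\le(d-1)t.
$$

This proves (6).

Now $\beta_m=2-2(m-1)\log\frac m{m-1}>0$ and $\beta_{m+1}=2-m\log\frac{m+1}{m-1}<0$. Let $n$ be the number of strong measurements. Choose $d=m$ if $n\le m$, and $d=m+1$ otherwise. In both cases $n\beta_d\le d\beta_d$. With $u=T-dt_d$, summing (6) gives

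$$
2\sqrt{dm}\,G\le2d+(d-1)u\le2\sqrt{d\big(1+(d-1)e^u\big)}.
$$

The last inequality compares a convex function of $u$ with its tangent at zero. Hence $G^2\le1/m+e^T/\lambda(d)$, where $\lambda(d)=me^{dt_d}/(d-1)$.

Finally, $\lambda(m+1)=\lambda_m^\star$ and

$$
\frac{\lambda(m)}{\lambda_m^\star}=\frac{(m/(m-1))^m}{((m+1)/m)^{m+1}}\ge1,
$$

because $(1+1/x)^{x+1}$ decreases in $x$. ∎

**Lemma 3.** *Let $0<\lambda\le e^{-\delta}\lambda_m^\star$ and $F_0=(1/m+e^{T-\gamma(1+T)}/\lambda)^{1/2}$. In the setting of Lemma 2,*

$$
G\le\kappa F_0,\qquad 1+T\le4\sqrt\lambda\,F_0.
$$

*Proof.* If $T\le24$, then $\gamma(1+T)\le\delta/2$. With $x=me^T/\lambda_m^\star\ge2/27$,

$$
\frac{G^2}{F_0^2}\le\frac{1+x}{1+e^{\delta/2}x}\le\frac{29}{29+\delta}\le\kappa^2.
$$

If $T>24$, then $F_0\ge e^{T/4}/\sqrt{27}\ge2T\ge2G$. For the second claim, $\sqrt\lambda F_0\ge e^{(T-1)/4}\ge(1+T)/4$. ∎

## Appendix B. Proof of Theorem 1

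Throughout, $0<\lambda\le e^{-\delta}\lambda_m^\star$ and $C_1=112e^{2\gamma}/(\gamma(1-e^{-2\gamma}))$. We identify $D$ with the set $A=\{k:D_k=0\}$ and write $p_k=1-\pi_k$.

### 1) Covariance under load-dependent perturbations

**Lemma 4.** *If a scene of order $m$ satisfies $\lambda_k\le\lambda e^{\gamma U_k}$ for every $k$, then*

$$
\mathrm{Cov}_\mu(D)\preceq(1+C_1\sqrt\lambda)\,\mathrm{diag}(p_k).
$$

*Proof.* Let $W_k$ be the loads in the given scene. Consider any scene of order $m$ on a subset of its objects, with the same silence odds and with loads $U_k$. Define the deficits $\Delta_k=(W_k-U_k)_+$ and their sum $\Delta$.

Passing to $\mathcal S^{(j)}$ does not decrease the shares of the retained measurements. The shares of the deleted measurement sum to at most one. Therefore

$$
\Delta(\mathcal S^{(j)})\le\Delta-\Delta_k+1. \tag{7}
$$

Let

$$
\Psi_{kv}=\frac{\partial\log R_k}{\partial\log\lambda_v}=\frac{\mathrm{Cov}(D_k,D_v)}{\pi_k(1-\pi_k)},\qquad N_k=\sum_v|\Psi_{kv}|W_v.
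$$

Differentiating (4) gives

$$
N_k\le W_k+\sum_{j,l}\frac{a_{jl}\pi_{jl}(1-\pi_{jl})}{b_j(1+b_j)}N_l(\mathcal S^{(j)}). \tag{8}
$$

We prove by induction on the number of objects that

$$
N_k\le Be^{2\gamma\Delta}F(\pi_k),\qquad B=\frac{4\sqrt\lambda}{\gamma(1-e^{-2\gamma})}. \tag{9}
$$

Since $W_k\le1+T+\Delta_k$ and $\lambda_k\le\lambda e^{\gamma W_k}$, (4) gives $F_0\le e^{\gamma\Delta_k}F(\pi_k)$. Using Lemma 3 and $1+\Delta_k\le e^{\gamma\Delta_k}/\gamma$,

$$
W_k\le(1+T)(1+\Delta_k)\le\frac{4\sqrt\lambda}{\gamma}e^{2\gamma\Delta}F(\pi_k).
$$

The sum in (8) is empty for a single object. Otherwise, the induction hypothesis, (7) and Lemma 3 bound it by

$$
Be^{2\gamma(\Delta-\Delta_k+1)}G\le Be^{-2\gamma}e^{2\gamma\Delta}F(\pi_k).
$$

Adding these two bounds proves (9).

Return to the given scene, where $\Delta=0$. Each $\mathcal S^{(j)}$ has total deficit at most one. By (4), any of its objects has odds at most $\sup_{T\ge0}\lambda e^{\gamma(T+2)-T}\le27$. Applying (8), (9), Lemma 2 and (5) with $L=27$ gives

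$$
N_k\le W_k+Be^{2\gamma}G\le(1+28Be^{2\gamma})W_k=(1+C_1\sqrt\lambda)W_k.
$$

This weighted row-sum bound controls the spectral radius of $\Psi$. The matrix $\Psi$ is similar to the correlation matrix of $D$, and $\mathrm{Var}(D_k)\le p_k$. The claim follows. ∎

### 2) An entropy inequality

Write $h(a,b)=a\log(a/b)-a+b$.

**Lemma 5.** *Let a scene of order $m$ have all $\lambda_k\le\lambda$, and put $C=1+C_1\sqrt\lambda$. For every positive law $\nu$,*

$$
\sum_kh\big(\nu(k\in A),p_k\big)\le C\,\mathrm{KL}(\nu\|\mu).
$$

*Proof.* Let $\Phi(\tau)=\log\mathrm E_\mu\exp\sum_{k\in A}\tau_k$. We first show that, for all $\tau\in\mathbb R^K$,

$$
\Phi(\tau)\le\frac1C\sum_kp_k(e^{C\tau_k}-1). \tag{10}
$$

Tilting by $\tau$ replaces $\lambda_k$ by $\lambda_ke^{\tau_k}$ and leaves the loads unchanged. In the variables $z_k=e^{C\tau_k}$, the Hessian of $\Phi$ is congruent to $\mathrm{Cov}_\tau(D)-C\,\mathrm{diag}(p_k(\tau))$, with moments taken under the tilted law. By Lemma 4, $\Phi$ is concave in $z$ on the box $\tau_k\le\gamma U_k$. Its tangent plane at $z=(1,\ldots,1)$ gives (10) on this box.

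Next let $\rho_k=\lambda_k\prod_j(1-s_j^k)$. This bounds the odds of $k\in A$ conditional on any values of the other indicators. Hence $\partial_k\Phi(\tau)\le e^{\tau_k}\rho_k$ for every $\tau$. On the other hand, (4) and (5) with $L=\lambda$ give

$$
p_k\ge e^{-\lambda}R_k\ge e^{-\lambda U_k}\rho_k.
$$

Since $(C-1)\gamma\ge\lambda$, it follows that

$$
\partial_k\Phi(\tau)\le p_ke^{\tau_k+\lambda U_k}\le p_ke^{C\tau_k}\qquad\text{whenever }\tau_k\ge\gamma U_k.
$$

Increasing one coordinate at a time extends (10) from the box to all $\tau$.

Finally, insert $\tau_k=C^{-1}\log(\nu(k\in A)/p_k)$ and (10) into the variational inequality $\mathrm{KL}(\nu\|\mu)\ge\sum_k\tau_k\nu(k\in A)-\Phi(\tau)$. ∎

### 3) Completion of the proof

We use the field localisation of [15], [16], with $\lambda=e^{-\delta}\lambda_m^\star$. Draw $A\sim\mu$ and reveal each of its elements after an independent exponential time of rate one. Let $A_t$ be the revealed set. Given the history and $A_t=V$, the law of $A$ is

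$$
\mu_{t,V}(A)\propto\mu(A)e^{-t|A|}\mathbf 1[A\supseteq V].
$$

This is the scene with $V$ deleted and silence odds $\lambda_ke^{-t}$. The process jumps from $V$ to $V+k:=V\cup\{k\}$ at rate $p_k(t,V)=\mu_{t,V}(k\in A)$.

For $f>0$, write $\mathrm{Ent}f=\mathrm E[f\log f]-\mathrm Ef\log\mathrm Ef$. Define $f_t(V)=\mathrm E_{\mu_{t,V}}f$ and

$$
H(t)=\mathrm E\,\mathrm{Ent}_{\mu_{t,A_t}}f=\mathrm E_\mu[f\log f]-\mathrm E[f_t(A_t)\log f_t(A_t)].
$$

Direct differentiation gives $\partial_tf_t(V)=-\sum_{k\notin V}p_k(t,V)(f_t(V+k)-f_t(V))$. Including the jumps, we obtain

$$
-H'(t)=\mathrm E\sum_{k\notin A_t}p_k(t,A_t)\,h\big(f_t(A_t+k),f_t(A_t)\big). \tag{11}
$$

The law $\nu\propto f\mu_{t,V}$ has $\nu(k\in A)=p_k(t,V)f_t(V+k)/f_t(V)$. Applying Lemma 5 to it, with $\lambda e^{-t}$ in place of $\lambda$, gives

$$
-H'(t)\le(1+C_1\sqrt\lambda\,e^{-t/2})H(t).
$$

As $2\sqrt\lambda<11$, integration yields $H(0)\le e^{11C_1}e^tH(t)$.

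As $t\to\infty$, we have $H(t)\to0$ and $e^tp_k(t,V)\to\mu(V+k)/\mu(V)$. Integrating (11) from $t$ to infinity therefore shows that

$$
e^tH(t)\longrightarrow\sum_V\sum_{k\notin V}\mu(V+k)\,h\big(f(V+k),f(V)\big).
$$

Algorithm 1 simulates the Gibbs chain that updates each object at rate one. Its Dirichlet form satisfies

$$
\mathcal E(f,\log f)=\sum_V\sum_{k\notin V}\frac{\mu(V)\mu(V+k)}{\mu(V)+\mu(V+k)}\big(f(V+k)-f(V)\big)\log\frac{f(V+k)}{f(V)}.
$$

Using $h(a,b)\le(a-b)\log(a/b)$ and $\mu(V+k)\le27\mu(V)$, we conclude that

$$
\mathrm{Ent}_\mu f\le C_\delta\,\mathcal E(f,\log f),\qquad C_\delta=28e^{11C_1}.
$$

For $f=\nu_t/\mu$, the derivative of $\mathrm{KL}(\nu_t\|\mu)$ is $-\mathcal E(f,\log f)$. The initial state has probability $\mu(\varnothing)\ge28^{-K}$. This proves the stated decay. Pinsker's inequality gives the sampling cost. Hoeffding's inequality and a union bound, applied to $O(\varepsilon^{-2}\log(K/\varepsilon))$ independent runs, give the estimation cost. ∎

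## Appendix C. Proof of Theorem 2

### 1) Below the threshold

Use a coordinate $y$ with $dy/d\pi=1/(\pi\phi(\pi))$. The bounds on $\phi$ show that $[1/28,1]$ has $y$-length at most

$$
\int_{1/28}^1\pi^{-3/2}(1-\pi)^{-1/2}\,d\pi=2\sqrt{27},
$$

and that $d\pi/dy\le\pi\sqrt{1-\pi}\le2/\sqrt{27}$.

Regard (4) as a map from the inputs $\pi_{jl}$ to the output $\pi_k$, which lies in $[1/28,1]$. In the $y$ coordinates, its absolute partial derivatives sum to $G/F(\pi_k)$. This is at most $\kappa$ by Lemma 3, because $F(\pi_k)\ge F_0$. The map is therefore a $\kappa$-contraction in the maximum norm.

If two scenes agree to depth $t$ around $k$, the corresponding scenes $\mathcal S^{(j)}$ agree to depth $t-1$ around each $l$ with $a_{jl}>0$. Induction bounds the difference in $y(\pi_k)$ by $2\sqrt{27}\,\kappa^t$, which proves (a).

Each BP update (3) is a map of the same form, and all messages lie in $[1/28,1]$ after one round. Banach's fixed-point theorem proves (b).

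### 2) Above the threshold

Consider an object with silence odds $\lambda$ and $m+1$ incoming measurements. Suppose each has clutter $c$, unit weights, and $m-1$ other objects with incoming odds $R$. The recursion becomes

$$
f_c(R)=\lambda\Big(1+\frac1{c+(m-1)/(1+R)}\Big)^{-(m+1)},\qquad f_0(R)=\lambda\Big(\frac{m-1}{m+R}\Big)^{m+1}.
$$

These maps are strictly decreasing. If $\lambda>\lambda_m^\star$, then $f_0(1)>1$. The fixed point of $f_0$ thus satisfies $R_*>1$, and

$$
|f_0'(R_*)|=\frac{(m+1)R_*}{m+R_*}>1.
$$

By continuity, the fixed point remains repelling for small $c>0$. Fix such a $c$ and again call the fixed point $R_*$. Since $f_c$ is injective, no orbit starting elsewhere can reach or converge to $R_*$.

Take $m$ objects sharing $m+2$ measurements, with these parameters. From equal initial messages, BP iterates $f_c$. It fails to converge for all but at most one initial value.

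For locality, take a tree of depth $t$ in which each internal object has $m+1$ child measurements, each containing $m-1$ new objects. Give internal objects silence odds $\lambda$. Give all leaves silence odds $\lambda$ in one scene and $R_*<\lambda$ in another. These scenes agree to depth $t$ around the root, whose odds are $f_c^{\,t}(\lambda)$ and $R_*$ respectively. The difference of the marginals does not tend to zero, proving (c). ∎

## Appendix D. Proof of Theorem 3

For a graph $\mathcal H$, let $Z_{\mathcal H}(z)=\sum_Az^{|A|}$, summed over independent sets. We use the following result [17], [18]: *for fixed $z>27/16$, there is no fully polynomial randomised approximation scheme for $Z_{\mathcal H}(z)$ on graphs of maximum degree four, unless $\mathrm{NP}=\mathrm{RP}$.*

### 1) Ideal scenes

We temporarily allow zero clutter and silence odds smaller than $\lambda$. Smaller odds are obtained by adding a measurement that involves only that object, as in Remark 3.

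Small perturbations do not affect the reduction. Scale every measurement factor to equal one at $D=(1,\ldots,1)$. Each factor then lies in $[0,1]$, and the total weight is at least one. Changing every factor uniformly by at most $\eta\le1/M$ changes the weights by at most $2M\eta(1+\lambda)^K$ in total. Thus $\log(1/\eta)$ of polynomial size suffices for any accuracy needed below. In particular, we may restore positive clutter and round all weights.

### 2) Proof of (a)

Fix a rational $z$ with $27<16z<\lambda$. For each vertex $v$ of $\mathcal H$, create an object with silence odds $2^{\deg v}z$. For each edge $uv$, create a measurement with factor $D_u+D_v$. This scene has order two.

A set $A$ has weight zero unless it is independent, in which case its weight is $2^{|E(\mathcal H)|}z^{|A|}$. Hence

$$
\pi_v=\frac{Z_{\mathcal H-v}(z)}{Z_{\mathcal H}(z)}\ge\frac1{1+z}.
$$

Deleting vertices successively expresses $1/Z_{\mathcal H}(z)$ as a product of $K$ such marginals. Estimating each to additive error $O(\varepsilon/K)$ would give the excluded approximation scheme.

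### 3) Amplification to a constant gap

Let $\pi=\pi_v$ in the preceding scene, and let $a\in[1/(1+z),1]$ be a rational trial value. Create a new root with silence odds $(3/2)^8<27$. Attach eight disjoint copies of the scene, each through a factor $D_{\rm root}+(2/a)D_v$. The root has log odds

$$
u_1=8\log\frac3{2+a/\pi}.
$$

For $0<\varepsilon\le1$, we have $u_1\ge\varepsilon$ if $a\le\pi-\varepsilon$, and $u_1\le-\varepsilon$ if $a\ge\pi+\varepsilon$.

Repeat the construction on the new root, now using factors $D_{\rm root}+4D_{\rm child}$. The successive log odds satisfy

$$
u_{t+1}=\psi(u_t),\qquad\psi(u)=-8\log\frac{5+e^u}{6}.
$$

The function $\psi$ is decreasing and concave, with $\psi(0)=0$ and $\psi(u)\le-4u/3$. Also $\psi(-4/3)>1.04$ and $\psi(1)<-2$. For $u\ge0$, it follows that

$$
\psi(\psi(u))\ge\psi(-4u/3)\ge1.04\min(u,1).
$$

If $u_1\ge\varepsilon$, then $u_t\ge1$ for all odd $t$ beyond $O(1+\log(1/\varepsilon))$. If $u_1\le-\varepsilon$, then $u_2\ge3\varepsilon/4$. The same argument applies to even indices and gives $u_t<-2$ at the following odd indices.

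For a suitable odd $t$, the root probability $1/(1+e^{u_t})$ is thus below $0.27$ in the first case and above $0.88$ in the second. The construction multiplies the size by $O(8^t)$, which is polynomial in $1/\varepsilon$.

An algorithm as in (b) would therefore compare $\pi$ with $a$ whenever $|a-\pi|\ge\varepsilon$. Bisection would estimate $\pi$ to within $O(\varepsilon)$, again giving the excluded scheme.

### 4) Realisation by planar Gaussians

Take clutter of unit intensity on a rectangle containing all measurements, and let $N$ be a large integer. For $k=1,\ldots,K$, define $\xi_k(x,y)=y-kx-k^2$ and the Gaussian density

$$
\ell_k(x,y)=\mathcal N(x;0,N^2)\,\mathcal N(\xi_k(x,y);0,N^{-4}).
$$

The lines $\xi_k=0$ and $\xi_l=0$ meet at $(-k-l,-kl)$. At that point $\xi_i=-(i-k)(i-l)$, which is a nonzero integer for every $i\notin\{k,l\}$.

Each two-object factor above has the form $D_k+\alpha D_l$, with $\alpha\ge1$ bounded by a constant. Place its measurement where

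$$
\xi_l=0,\qquad\xi_k=N^{-2}\sqrt{2\log\alpha}.
$$

The two weights $\Lambda\ell_l$ and $\Lambda\ell_k$ have ratio $\alpha$ and are of order $N$. For large $N$, every other object has $|\xi_i|\ge1/2$ and weight $O(Ne^{-N^4/8})$. After scaling, the factor differs from the ideal one by $O(1/N)$.

A measurement involving only $k$ requires a prescribed constant weight relative to clutter. Place it at $x=-k$, choosing $y=O(N^{-2}\sqrt{\log N})$ to obtain that weight. Since $\xi_i(-k,0)=i(k-i)$, all other weights are again $O(Ne^{-N^4/8})$.

Choose $\log N$ polynomially large and round the coordinates to polynomially many bits. By the perturbation bound, every marginal changes by less than $0.01$. The gap between $0.3$ and $0.8$ is preserved, proving (b). ∎
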